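# Statistical Model Checking for Context-Free Reachability: Doubly Exponential if Deterministic, Impossible in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daca, Henzinger, Křetínský and Petrov showed that a lower bound on the transition probabilities suffices for statistical model checking of all ω-regular properties of finite Markov chains. We determine how far this extends to properties of the form "some prefix of the run belongs to the language $L$". Computability aside, their detection of bottom components, followed by a waiting period, handles every such property that any statistical test can handle. For deterministic context-free $L$ we obtain an algorithm. On each chain its number of steps is polynomial in the inverse precision, but the worst-case degree is $2^{\Theta(B)}$, where $B$ is the size of the largest bottom component. The lower bound holds for one fixed language and every test, even one that knows the topology. For a fixed unambiguous context-free language, no test exists. For another fixed context-free language, no algorithm approximates the probability even when the chain is given explicitly.

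## 1 Introduction

*Statistical model checking* (SMC) verifies a Markov chain from finitely many finite simulations. For an unbounded property, it must decide when a simulation can be abandoned. Daca, Henzinger, Křetínský and Petrov [6] do this knowing only a lower bound $p$ on the positive transition probabilities. They watch each run until it has probably entered a bottom strongly connected component (BSCC). Their method covers all ω-regular properties, and on a fixed chain it needs $O(\varepsilon^{-2}\log(1/\varepsilon))$ steps for precision $\varepsilon$.

We ask how much the class of properties can be enlarged. Requirements on counters or nested calls need a stack. With a stack, conditions on infinite behaviour fail immediately. For example, "heads and tails are balanced infinitely often" has probability 1 for a fair coin and 0 for every other coin, and no finite experiment certifies that a coin is exactly fair. We therefore consider *reachability properties* $\Diamond L$, which hold if some finite prefix of the run is labelled by a word in $L$. Their complements are the safety properties. Table 1 gives an overview.

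**Table 1.** Worst-case dependence on $\varepsilon$, by class of properties and by information about the chain. Here $B$ is the size of the largest BSCC. Each negative result holds for one fixed language.

| Property | $p$ | $p$ and topology | whole chain |
|---|---|---|---|
| $\Diamond L$, context-free | impossible | impossible | not approximable (**here**) |
| $\Diamond L$, unambiguous | impossible | impossible (**here**) | left open |
| $\Diamond L$, deterministic | $\varepsilon^{-2^{\Theta(B)}}$ (**here**) | $\varepsilon^{-2^{\Theta(B)}}$ (**here**) | approximable [7] |
| ω-regular | $\tilde O(\varepsilon^{-2})$ [6] | $O(\varepsilon^{-2})$ | computable |

**Our contribution** has three parts.

1. If tests are not required to be computable, $\Diamond L$ can be tested exactly when its probability is continuous in the transition probabilities for every fixed topology. In that case it suffices to detect a BSCC and then wait (Theorem 1).
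2. Every deterministic context-free $L$ has such a test, and the test is an algorithm. The degree in $1/\varepsilon$ is $2^{O(B)}$, with a constant depending on $L$ (Theorem 3). For one fixed $L$, every test needs degree at least $2^{B/4}$ on a family of strongly connected chains (Theorem 2).
3. Determinism cannot be relaxed to unambiguity (Theorem 4). For general context-free $L$, approximation is undecidable even on a known chain (Theorem 5).

*Example 1.* Theorem 2 gives a deterministic pushdown automaton and a strongly connected chain with 16 states, all of whose transitions have probability $1/2$. Its BSCC is easy to detect. Take $p=1/3$, and set the precision and the error probability to $0.01$, as in the experiments of [6]. For the threshold $0.99$, every correct test makes more than $10^{27}$ steps on this chain in expectation. △

We use the problem formulation of [6], with equal error bounds:

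- **Input:** simulation access to an unknown finite chain, a lower bound $p\in(0,1/2]$ on its positive transition probabilities, a threshold $t$, and $\varepsilon,\alpha\in(0,1/4]$.
- **Output:** with probability at least $1-\alpha$, YES if $\mathbb P[\Diamond L]\ge t+\varepsilon$, and NO if $\mathbb P[\Diamond L]\le t-\varepsilon$.

**Related work.** The method of [6] has been extended to decision processes and games [2] and to mean payoff in decision processes [1]. Sound SMC of expected rewards is studied in [4]. We know of no earlier bounds for SMC of context-free reachability. The argument that a discontinuous quantity cannot be tested is classical [11]. It was applied to distances between Markov chains in [5], and we use it in Theorem 1.

A known chain can be checked against a deterministic pushdown specification [7] by analysing a probabilistic pushdown automaton [9, 10]. The results closest to our upper bound are the tail bounds of Brázdil, Kiefer, Kučera and Hutařová Vařeková [3] and the perturbation bounds of Stewart, Etessami and Yannakakis [14]. Both lose about one square root per nested component of an equation system. Our system has order $B^2$ variables, so counting components gives degree $2^{O(B^2)}$. We follow the component-wise approach of [14], and show that only $O(B)$ components cost a square root.

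The recursive procedure in our lower bound is the known hard example of [8, 3], whose size grows with the nesting depth. We show that one fixed automaton can execute it at every depth by using the chain as a register. Theorem 4 expresses a test of power one, in the sense of Robbins [13], by a grammar. Exact probabilities of context-free properties are easily seen to be undecidable, through universality. That argument gives no constant gap, which is what Theorem 5 provides.

## 2 Preliminaries

**Definition 1 (Markov chain).** A *chain* consists of a finite set $S$ of states, a stochastic matrix $\mathbf P$, an initial state, and a labelling of states by letters from a finite alphabet $\Sigma$. Its *topology* is the same data with $\mathbf P$ replaced by the set of its positive entries' positions.

A *path* $\pi$ is a finite prefix of a run, its *word* is its sequence of labels, and $\mathsf{Cone}(\pi)$ is the set of runs extending it. A BSCC is a strongly connected set of states with no outgoing transition. For $L\subseteq\Sigma^*$, let $\tau$ be the length of the shortest prefix of the run whose word is in $L$, or $\infty$ if there is none. Thus $\Diamond L=\{\tau<\infty\}$.

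A *test* is a possibly randomised rule that stops almost surely and solves the problem of Section 1. It observes states and their labels, and it may extend the current run or start a new one. A *step* is one sampled transition. We do not require tests to be computable unless we call them algorithms.

We use the following consequence of [6, Theorems 1 and 6].

**Fact 1.** *There is an algorithm $\mathrm{Detect}(p,\delta)$ that watches one run, stops almost surely, and reports a strongly connected set $C$ containing the current state. With probability at least $1-\delta$, the set $C$ is a BSCC. The expected number of steps is at most $(2/p)^{O(|S|)}\log(2/\delta)$.*

For standard facts about context-free languages and deterministic pushdown automata (DPDAs), see [12].

## 3 Solution for continuous properties

In this section, we first describe how to abandon a run once its BSCC is known. We then show that this approach works whenever any approach does.

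### 3.1 Waiting in a BSCC

Entering a BSCC need not decide a non-regular property, so the run has to be continued for some time.

**Definition 2 (Horizon).** A *horizon* for $L$ is an integer-valued function $W(u,b,p,\delta)$ with the following property. Consider any chain whose positive transition probabilities are at least $p$, and any path $\pi$ with word $u$ that ends in a BSCC of at most $b$ states. Then
$$\mathbb P\big[\,|u|+W(u,b,p,\delta)<\tau<\infty \mid \mathsf{Cone}(\pi)\big]\le\delta .$$

> **Algorithm 1** SinglePathPrefix
>
> **Input:** $L$, a horizon $W$, and $p,\delta$.
>
> 1. Sample a path $\pi$ until $\mathrm{Detect}(p,\delta)$ reports a set $C$.
> 2. Let $u$ be the word of the shortest prefix of $\pi$ that ends in $C$.
> 3. Extend $\pi$ while it ends in $C$ and $|\pi|<|u|+W(u,|C|,p,\delta)$.
> 4. Return 1 if the word of $\pi$ has a prefix in $L$, and 0 otherwise.

**Lemma 1.** *The output $X$ of Algorithm 1 satisfies $\mathbb P[\Diamond L]-2\delta\le\mathbb E[X]\le\mathbb P[\Diamond L]$. With $\delta=\varepsilon/4$, comparing the mean of $\lceil2\varepsilon^{-2}\ln(1/\alpha)\rceil$ independent outputs with $t$ is a test for $\Diamond L$.*

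*Proof.* The upper bound holds because $X=1$ implies $\Diamond L$. Suppose that $\Diamond L$ holds and $X=0$. One possibility is that $C$ is not a BSCC, which has probability at most $\delta$. Otherwise, $u$ is the word of the path up to the first entry into a BSCC, and $|u|+W(u,|C|,p,\delta)<\tau<\infty$. Such first-entry paths have disjoint cones, so this has probability at most $\delta$ by Definition 2.

For $\delta=\varepsilon/4$ the bias is at most $\varepsilon/2$, and the second claim follows from Hoeffding's inequality. ∎

### 3.2 Completeness

**Theorem 1.** *For every $L\subseteq\Sigma^*$, the following are equivalent.*

- *(a) There is a test for $\Diamond L$.*
- *(b) There is a test for $\Diamond L$ that is also given the topology.*
- *(c) For every topology, $\mathbb P[\Diamond L]$ is a continuous function on the matrices with that topology.*
- *(d) $L$ has a horizon.*

*Proof.* Lemma 1 gives (d)⇒(a), and (a)⇒(b) is immediate.

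(b)⇒(c). If continuity fails, there are $\varepsilon\in(0,1/4]$ and matrices $\mathbf P_n\to\mathbf P$ with one topology whose values all exceed the value of $\mathbf P$ by at least $2\varepsilon$, or all fall short of it by at least $2\varepsilon$. Choose $p$ below all their positive entries and put $\alpha=1/4$. Choose $t$ so that $\mathbf P$ and the $\mathbf P_n$ require opposite answers.

For some $m$, the test gives the correct answer on $\mathbf P$ within $m$ steps with probability at least $2/3$. The probability of giving that answer within $m$ steps is a polynomial in the matrix entries. It therefore exceeds $1/2$ on $\mathbf P_n$ for large $n$, a contradiction.

(c)⇒(d). Fix $u,b,p,\delta$. Consider the chains consisting of a deterministic line of states that spells $u$, and a BSCC of at most $b$ states that contains the last state of the line. Every conditional distribution of labels in Definition 2 is generated by such a chain.

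These chains have finitely many topologies. For each topology, the matrices whose positive entries are at least $p$ form a compact set. On this set, the polynomials $\mathbb P[\tau\le n]$ increase to the continuous function $\mathbb P[\Diamond L]$. By Dini's theorem the convergence is uniform, which yields $W(u,b,p,\delta)$. ∎

## 4 Deterministic context-free properties

In this section, we first construct a language that is expensive for every test. We then give a matching horizon for all deterministic context-free languages.

### 4.1 Lower bound

Consider recursive procedures $X_0,X_1,\dots$ that use a coin showing $+$ with probability $\theta$ and $-$ otherwise. Procedure $X_0$ returns at once. For $j\ge1$, procedure $X_j$ tosses the coin. On $+$ it calls $X_j$ twice, and on $-$ it calls $X_{j-1}$ once. Let $y_j$ be the probability that $X_j$ does not return.

**Lemma 2.** *Let $k\ge1$. If $\theta=1/2$, then $y_k=0$. If $\theta=1/2+\eta$ with $0<\eta<1/2$, then $y_k\ge(2\eta)^{2^{1-k}}$.*

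*Proof.* The numbers $x_j=1-y_j$ satisfy $x_0=1$ and $x_j=\theta x_j^2+(1-\theta)x_{j-1}$. For $\theta=1/2$, induction gives $(x_j-1)^2=0$.

Let $\theta>1/2$. By gambler's ruin, $y_1=(2\theta-1)/\theta\ge2\eta$. Since $x_j^2\le x_j$, the equation implies $y_j\ge y_{j-1}$. Rewriting it in terms of $y_j$ gives
$$\theta y_j^2=(2\theta-1)y_j+(1-\theta)y_{j-1}\ge\theta y_{j-1}.$$
Hence $y_j\ge\sqrt{y_{j-1}}$. ∎

A fixed DPDA cannot keep the level $j$ in its control state. We let the chain sweep through all levels, and store only the distance between $j$ and the current position of the sweep.

Let $\mathcal M_{k,\theta}$ have the $4k$ states $(i,\sigma)$, where $0\le i<2k$ and $\sigma\in\{+,-\}$. It starts in $(0,+)$. Each transition increments $i$ modulo $2k$ and chooses a fresh sign, which is $+$ with probability $\theta$.

The *position* of $(i,\sigma)$ is $|k-i|$, so the positions along a run are $k,k-1,\dots,0,1,\dots,k,\dots$. The label consists of three bits: the sign, whether the position has just increased or decreased, and whether the position is 0. The alphabet does not depend on $k$.

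**Lemma 3.** *There is a deterministic context-free language $L_{\det}$ such that $\mathbb P[\Diamond L_{\det}]=1-y_k$ in $\mathcal M_{k,\theta}$, for all $k\ge1$ and $0<\theta<1$.*

*Proof.* Procedure $X_k$ is executed by the following machine. It has a level $j\in\{0,\dots,k\}$, a mode, and a stack over $\{\mathsf{again},\mathsf{up}\}$. It starts at level $k$, in mode *call*, with an empty stack.

| Mode | Condition | Move |
|---|---|---|
| call | $j>0$, coin $+$ | push $\mathsf{again}$ |
| call | $j>0$, coin $-$ | push $\mathsf{up}$, decrement $j$ |
| call | $j=0$ | switch to return |
| return | top is $\mathsf{up}$ | pop, increment $j$ |
| return | top is $\mathsf{again}$ | pop, switch to call |
| return | stack empty | accept |

The DPDA stores the mode and the stack of this machine. In place of $j$, it stores the offset $e=j-\text{position}$. The sign of $e$ is in the control state, and $|e|$ tokens lie on top of the stack.

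The DPDA skips the first letter and starts with $e=0$. On each later letter, it first updates $e$ using the direction bit. If now $e=0$, it performs one move of the machine. This is possible because the top of the machine's stack is exposed, and the third bit of the letter tells whether $j=0$. The sign of the letter serves as the coin. If the move changes $j$ by $\pm1$, the DPDA sets $e=\pm1$. Let $L_{\det}$ be the language of this DPDA, which does not depend on $k$.

The position takes every value in $\{0,\dots,k\}$ in each period. Hence the next move always occurs within $2k$ letters. Whether a sign is used as a coin is determined before that sign is drawn, so the coins used are independent with bias $\theta$. Thus the DPDA accepts some prefix with the probability that $X_k$ returns. ∎

**Theorem 2.** *Let $k\ge2$, $p=1/3$, $\varepsilon,\alpha\le1/4$ and $t=1-\varepsilon$. On the strongly connected chain $\mathcal M_{k,1/2}$, which has $B=4k$ states, every test for $\Diamond L_{\det}$ makes at least*
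$$\frac13\left(\frac1{2\varepsilon}\right)^{2^{B/4}}\ln\frac1\alpha$$
*steps in expectation. This holds even if the test knows the topology and can start simulations in any state.*

*Proof.* Put $2\eta=(2\varepsilon)^{2^{k-1}}\le1/4$. All positive transition probabilities of $\mathcal M_{k,1/2+\eta}$ are at least $1/3$. By Lemmas 2 and 3, the test must answer YES for $\theta=1/2$ and NO for $\theta=1/2+\eta$. Each step reveals just one independent toss of the coin.

Wald's bound [15] states that if a sequential test between two coins has both errors at most $\alpha<1/2$, then its number $n$ of tosses under the first coin satisfies
$$\mathbb E[n]\cdot\mathrm{KL}\ge(1-2\alpha)\ln\frac{1-\alpha}{\alpha}.$$
Here $\mathrm{KL}$ is the Kullback–Leibler divergence of the first coin from the second. The right-hand side is at least $\frac13\ln(1/\alpha)$ for $\alpha\le1/4$. Finally,
$$\mathrm{KL}=-\tfrac12\ln(1-4\eta^2)\le4\eta^2=(2\varepsilon)^{2^k}. \qquad∎$$

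### 4.2 Upper bound

A *probabilistic pushdown automaton* (pPDA) has finitely many control states and stack symbols. A *head* is a pair of a control state and a top symbol. Each head has a probability distribution over *rules*. A rule chooses the next control state and replaces the top symbol by at most two symbols. Let $\nu$ be the number of moves until the stack is empty.

Fix a pPDA with at most $H$ heads, all of whose rules have probability at least $p$. We bound $\mathbb P[n<\nu<\infty]$ in three stages. First, we single out at most $H$ components of its equation system. Second, we show that only these cost a square root. Third, we combine the components.

**The equation system.** We recall the standard construction [9, 10]. A run has *type* $(h,r)$ if it starts at head $h$ with one symbol on the stack and empties the stack in control state $r$. We keep only the types of positive probability. Their number $N$ is at most $H^2$, and we may assume $N\ge1$.

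A terminating run corresponds to a tree with one node per move. The root is labelled by the type of the run. Its at most two subtrees are the subruns that remove the symbols written by the first move.

For a type $v$ and $z\in[0,1]$, let $x_v(z)$ be the sum of $z^{\nu}$ over the runs of type $v$, weighted by their probabilities. Splitting at the root gives
$$x(z)=z\,f(x(z)).$$
Each $f_v$ is a polynomial of degree at most two. Its nonzero coefficients are at least $p$. They sum to at most $N$, since each rule contributes at most $N$ monomials.

Draw an edge $v\to w$ if the variable $w$ occurs in $f_v$. A *component* is a strongly connected component of this graph. Every label in a tree of type $v$ is reachable from $v$.

Put $\ell=2^{H^2}$ and $c=(p/2)^\ell$. A smallest tree of a given type repeats no label on a branch, so it has at most $\ell$ nodes. Consequently $c\le x_v(z)\le1$ for $z\in[1/2,1]$. We also have
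$$c\le p,\qquad 4N\le1/c,\qquad H\ell/p^\ell\le1/c .$$

**Definition 3 (Saturated component).** A component $K$ is *saturated at* a head $h$ if it contains a type with head $h$, and every type with head $h$ is reachable from $K$. It is *saturated* if it is saturated at some head.

For $v\in K$, let $m_v$ be the sum, over all trees of type $v$, of the probability of the tree times its number of nodes with labels in $K$.

**Lemma 4.** *There are at most $H$ saturated components. If $K$ is not saturated, then $m_v\le1/c$ for all $v\in K$.*

*Proof.* Two components saturated at the same head are reachable from each other, and hence equal. This proves the first claim.

Let $K$ be unsaturated, let $v\in K$, and let $h$ be the head of some type in $K$. Some type $w=(h,r)$ is unreachable from $K$. Fix a sequence $\beta$ of at most $\ell$ rules forming a run of type $w$. No run of type $v$ contains $\beta$ as consecutive moves, since its tree would then have a node labelled $w$.

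Start the pPDA at the head of $v$, and consider its visits to $h$ numbered $1,\ell+1,2\ell+1,\dots$. They are at least $\ell$ moves apart. At each of them, the next moves form $\beta$ with conditional probability at least $p^\ell$. Therefore
$$\mathbb P[\text{the run has type }v\text{ and visits }h\text{ more than }j\ell\text{ times}]\le(1-p^\ell)^{j+1}.$$
Summing over $j\ge0$ shows that the nodes with head $h$ contribute at most $\ell/p^\ell$ to $m_v$. There are at most $H$ heads, so $m_v\le H\ell/p^\ell\le1/c$. ∎

Now fix $z\in[1/2,1)$. Write $x=x(1)$, $d=x-x(z)\ge0$ and $\kappa=c^{-10N}$.

**Lemma 5.** *Let $K$ be a component and $D=\max_{v\in K}d_v$. Suppose that $\xi\le1$ bounds $1-z$, and also bounds $d_w$ for every $w\notin K$ reachable from $K$. Then $D\le\kappa\sqrt\xi$. If $K$ is not saturated, then $D\le\kappa\xi$.*

*Proof.* Let $J(s)$ be the Jacobian of $(f_v)_{v\in K}$ with respect to the variables in $K$, evaluated at $x(s)$. Let $J=J(1)$, and let $\rho$ be its spectral radius. Vectors are restricted to $K$ where appropriate.

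For $0<s<1$, the derivative $x'(s)$ is finite and positive, and $x'(s)\ge sJ(s)x'(s)$. So $sJ(s)$ has spectral radius at most 1. Letting $s\to1$ gives $\rho\le1$.

The matrix $J$ is irreducible or has size one. Let $u$ be a positive left eigenvector for $\rho$, with largest entry 1. For an edge $v\to w$ in $K$ we have $J_{vw}\ge pc\ge c^2$. Hence $u_w\ge\rho u_w\ge c^2u_v$. For the same edge,
$$d_v\ge f_v(x)-f_v(x-d)\ge c^2d_w .$$
Following paths within $K$, we obtain
$$u_v\ge c^{2N}\quad\text{and}\quad d_v\ge c^{2N}D\qquad\text{for all }v\in K. \tag{1}$$

Let $q_v$ be the sum of the monomials of $f_v$ that have degree two in the variables of $K$. We have
$$d_v=f_v(x)-f_v(x-d)+(1-z)f_v(x-d).$$
Lowering the variables in $K$ from $x$ to $x-d$ decreases $f_v$ by exactly $(Jd)_v-q_v(d)$. Lowering the remaining variables decreases it by at most $2N\xi$. The last term is at most $\xi$. Thus
$$d_v\le(Jd)_v-q_v(d)+(2N+1)\xi.$$
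Multiplying by $u_v$ and summing over $K$ gives
$$(1-\rho)\,u\cdot d+u\cdot q(d)\le N(2N+1)\xi\le\xi/c^2. \tag{2}$$
Both terms on the left are non-negative, and $u\cdot d\ge c^{2N}D$. We distinguish three cases.

*$K$ is not saturated.* Counting the root and the subtrees separately gives $m=x+Jm$, because a subtree whose root is outside $K$ has no label in $K$. Hence $(1-\rho)\,u\cdot m=u\cdot x$. Lemma 4 and $x_v\ge c$ give $1-\rho\ge c^2$. By (2), $D\le c^{-2N-4}\xi$.

*All $q_v$ are zero.* Then $x=Jx+r$, where $r_v$ is the value at $x$ of the monomials of $f_v$ with no variable in $K$. Some $v\in K$ has such a monomial: take a lowest node with label in $K$ in any tree that has one. For this $v$ we have $r_v\ge c^3$. Hence
$$1-\rho=\frac{u\cdot r}{u\cdot x}\ge \frac{c^{2N+3}}{N}\ge c^{2N+4}.$$
By (2), $D\le c^{-4N-6}\xi$.

*Some $q_v$ is nonzero.* By (1), $u\cdot q(d)\ge c^{6N+1}D^2$. By (2), $D\le c^{-3N-2}\sqrt\xi$.

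All three constants are at most $\kappa$, and $\xi\le\sqrt\xi$. ∎

**Lemma 6.** *Let $\Lambda(H,p)=(2/p)^{11H^42^{H^2}}$. From every configuration of stack height $a$, and for every $n\ge2$,*
$$\mathbb P[n<\nu<\infty]\le a\,\Lambda(H,p)\,n^{-2^{-H}}.$$

*Proof.* Order the components so that each comes after all others reachable from it. Suppose that $j$ of the first $i$ components are saturated. Then $1-z$ and all $d_v$ in these components are at most
$$\min\{1,\ \kappa^i(1-z)^{2^{-j}}\},$$
by induction on $i$ using Lemma 5. Lemma 4 now gives $d_v\le\kappa^N(1-z)^{2^{-H}}$ for all $v$.

A terminating run splits into $a$ parts, each removing one of the initial symbols. If their lengths are $\nu_1,\dots,\nu_a$, then $1-z^\nu\le\sum_i(1-z^{\nu_i})$. The strong Markov property gives
$$\mathbb E\big[(1-z^\nu)\mathbf 1_{\nu<\infty}\big]\le aN\kappa^N(1-z)^{2^{-H}}.$$
Take $z=1-1/n$. Then $1-z^\nu\ge1/2$ whenever $\nu>n$. Finally, $2N\kappa^N\le c^{-11N^2}\le\Lambda(H,p)$. ∎

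**Theorem 3.** *For every deterministic context-free $L$, there are a constant $g$ and an algorithm that tests $\Diamond L$. On a chain with state set $S$ whose BSCCs have at most $B$ states, its expected number of steps is at most*
$$(2/p)^{2^{O(|S|^2)}}\cdot\left(\frac1\varepsilon\right)^{2^{gB}+2}\ln\frac1\alpha .$$
*The implied constant depends only on $L$. The algorithm knows neither $|S|$ nor $B$.*

*Proof.* By the standard normal forms [12, Chapter 10], $L$ has a DPDA that writes at most two symbols per move, never blocks, and never makes infinitely many consecutive silent moves. Modify it to empty its stack by silent moves when it first accepts, and never otherwise. Let $g$ be its number of heads. After it reads a non-empty word $u$, its stack has height at most $g'|u|$ for a constant $g'$.

The product of this DPDA with a BSCC of at most $b$ states is a pPDA with at most $gb$ heads. A reading move samples the next state of the chain, and a silent move has probability 1. So all rules have probability at least $p$. Each move reads at most one letter. By Lemma 6,
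$$W(u,b,p,\delta)=\Big\lceil\big(g'|u|\,\Lambda(gb,p)/\delta\big)^{2^{gb}}\Big\rceil$$
is a computable horizon. Lemma 1 gives the algorithm.

It remains to bound one execution of Algorithm 1 with $\delta=\varepsilon/4$. Fact 1 bounds line 1. If $C$ is not a BSCC, the run leaves it within $|S|p^{-|S|}$ expected steps, which ends line 3.

If $C$ is a BSCC, line 3 takes at most $W(u,B,p,\delta)$ steps, where $|u|$ is the length of the path up to the first entry into a BSCC. This length is stochastically dominated by $|S|$ times a geometric variable with parameter $p^{|S|}$. Its $r$th moment is therefore at most $(r|S|p^{-|S|})^r$. With $r=2^{gB}$, the expected cost of one execution is at most $(2/p)^{2^{O(|S|^2)}}\varepsilon^{-r}$. Multiplying by the number of executions in Lemma 1 completes the proof. ∎

## 5 Limits of further extensions

In this section, we first show that an unambiguous grammar can recognise an arbitrarily small bias of a coin. We then use that grammar to amplify an undecidable difference.

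### 5.1 Unambiguous languages

For a word over $\{+,-\}$, let $V_i$ be the sum of its first $i$ letters, read as $\pm1$. For an integer $a\ge1$, let $L_a$ consist of the words $w$ for which some $i\ge0$ satisfies
$$V_j>V_i\ \text{ for all } i<j\le|w|,\qquad\text{and}\qquad V_{|w|}-V_i=i+a. \tag{3}$$
In words, from some time $i$ the walk climbs by $i+a$ without returning to its height at time $i$.

**Lemma 7.** *$L_a$ is an unambiguous context-free language.*

*Proof.* Consider the following grammar, with start symbol $A$ and empty word $\lambda$:
$$A\to{+}AU\mid{-}AU\mid U^a,\qquad U\to{+}D,\qquad D\to\lambda\mid{+}D{-}D .$$
The symbol $D$ generates the Dyck words unambiguously. So $U^h$ generates the words of sum $h$ whose non-empty prefixes all have positive sum. The factorisation is unique, since the cuts are at the last visits to the heights $0,\dots,h-1$. The symbol $A$ generates an arbitrary word of some length $i$ followed by $U^{i+a}$, which is condition (3).

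It remains to show that $w$ determines $i$. By (3), $V_i+i=V_{|w|}-a$. The left side is twice the number of plus signs among the first $i$ letters, so this number is determined. Since letter $i+1$ is a plus sign, $i$ is determined too. ∎

**Lemma 8.** *Let the letters be independent and equal to $+$ with probability $\theta$. Then $\mathbb P[\Diamond L_a]=1$ if $\theta>1/2$, and $\mathbb P[\Diamond L_a]\le14/\sqrt a$ if $\theta=1/2$.*

*Proof.* Say that $i$ *succeeds* if (3) holds for $i$ and some prefix $w$. If $\theta>1/2$, then $V_n\to\infty$ almost surely. The last time at which the walk attains its minimum then succeeds.

Let $\theta=1/2$. For an integer $n\ge a$, put $i_0=n-a$ and $i_1=2n-a$. Let $E_n$ be the event that some $i\in[i_0,i_1)$ succeeds. Let $\mu$ and $\mu+\Delta$ be the minimum and maximum of $V$ on $[i_0,i_1]$. Doob's $L^2$ inequality gives
$$\mathbb E[\Delta]\le2\,\mathbb E\Big[\max_{i_0\le j\le i_1}|V_j-V_{i_0}|\Big]\le4\sqrt n .$$

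Condition on the first $i_1$ letters, and suppose that $\Delta<n$. A successful $i\in[i_0,i_1)$ requires a climb of at least $n$, which is unfinished at time $i_1$. From that time, the walk must therefore reach $\mu+n$ before $\mu$. By gambler's ruin, this has probability $(V_{i_1}-\mu)/n\le\Delta/n$. If $\Delta\ge n$, the bound $\Delta/n$ holds trivially. Hence $\mathbb P[E_n]\le4/\sqrt n$.

The intervals for $n=a,2a,4a,\dots$ cover all $i\ge0$. By the union bound,
$$\mathbb P[\Diamond L_a]\le\sum_{r\ge0}\frac4{\sqrt{2^ra}}\le\frac{14}{\sqrt a}. \qquad∎$$

Let $\mathcal C_\theta$ be the chain with two states, labelled $+$ and $-$. It starts in $-$, and from either state it moves to $+$ with probability $\theta$.

**Theorem 4.** *For every $\gamma\in(0,1)$ there is an unambiguous context-free language $L$ such that $\mathbb P[\Diamond L]\le\gamma$ in $\mathcal C_{1/2}$, and $\mathbb P[\Diamond L]=1$ in $\mathcal C_\theta$ for every $\theta>1/2$. Consequently, $\Diamond L$ has no test, even if the topology is known.*

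*Proof.* Take $L=L_a$ with $a\ge(14/\gamma)^2$. A word ${-}w$ is in $L_a$ exactly when $w\in L_{a+1}$, so Lemma 8 gives both probabilities. Thus condition (c) of Theorem 1 fails. ∎

### 5.2 Known chains

The obstacle in Theorem 4 is that the bias is unknown. For general context-free languages, there is an obstacle even when the chain is known.

**Theorem 5.** *For every $\gamma\in(0,1)$ there are a context-free language $L$ and a constant $p>0$ with the following property. Given an explicit chain whose positive transition probabilities are rational and at least $p$, it is undecidable whether $\mathbb P[\Diamond L]=1$ or $\mathbb P[\Diamond L]\le\gamma$, under the promise that one of the two holds.*

*Proof.* Fix a Turing machine with an undecidable language, and let $I_x$ encode its initial configuration on input $x$, followed by a separator. We use the standard encoding of computations [12, Chapters 8 and 10]. It gives deterministic context-free languages $F,G\subseteq\Theta^*$ such that $F\cap G$ contains a word beginning with $I_x$ exactly when $x$ is accepted. Alternate configurations are written in reverse, and $F$ and $G$ check the odd and the even steps.

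Take new letters $0,1,\dashv$, and let $\overline G=\Theta^*\setminus G$. Define the *blocks* and the *good blocks* by
$$Z=\{0,1\}\,\Theta^*{\dashv},\qquad Y=0\,(F\cup\overline G){\dashv}\ \cup\ 1\,G{\dashv}.$$
Since $G$ is deterministic, $Y$ is context-free. Fix $a\ge(14/\gamma)^2$. Obtain $L$ from $L_a$ by substituting $Y$ for $+$ and $Z$ for $-$, and then prefixing one letter $\dashv$. This language is context-free and does not depend on $x$.

Given $x$, construct a chain that emits $\dashv$ and then an infinite sequence of independent blocks. Each block consists of a fair bit, the word $I_x$, and uniform letters from $\Theta\cup\{\dashv\}$ up to the first $\dashv$. We may take $p=1/(|\Theta|+1)$. If $w$ is the random word between the bit and the end marker, a block is good with probability
$$\theta=\tfrac12\mathbb P[w\in F\cup\overline G]+\tfrac12\mathbb P[w\in G]=\tfrac12+\tfrac12\mathbb P[w\in F\cap G].$$
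Every word beginning with $I_x$ has positive probability. So $\theta>1/2$ if $x$ is accepted, and $\theta=1/2$ otherwise.

Let $\sigma_j$ be $+$ if the $j$th block is good, and $-$ otherwise. We claim that the run satisfies $\Diamond L$ exactly when $\sigma$ satisfies $\Diamond L_a$. A prefix of $\sigma$ in $L_a$ clearly gives a prefix of the run in $L$.

Conversely, the decomposition into blocks is unique. A prefix of the run in $L$ therefore gives a word $v\in L_a$ such that $v_j=+$ implies $\sigma_j=+$. Let $i$ witness (3) for $v$. Counted from time $i$, the partial sums of $\sigma$ dominate those of $v$. They stay positive until time $|v|$ and reach $i+a$ by then. Hence $\sigma$ has a prefix in $L_a$.

By Lemma 8, $\mathbb P[\Diamond L]=1$ if $x$ is accepted, and $\mathbb P[\Diamond L]\le\gamma$ otherwise. ∎

## 6 Discussion and conclusion

The running time bound of [6] depends polynomially on the time needed to reach a BSCC, on the size of the BSCC, and on the hitting times within it. In the chains of Theorem 2, the initial state already lies in the BSCC, and all hitting times are $O(B)$. No bound polynomial in these quantities extends to deterministic context-free reachability. The number of *runs* does remain independent of the chain, since $O(\varepsilon^{-2}\log(1/\alpha))$ runs suffice for every reachability property that has a test. The additional cost lies in their length.

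Theorems 2 and 3 determine the worst-case degree in $1/\varepsilon$ as $2^{\Theta(B)}$. For fixed $\varepsilon$, $\alpha$ and $p=1/3$ they leave a gap: the worst case over chains with $n$ states lies between $2^{2^{\Omega(n)}}$ and $2^{2^{O(n^2)}}$.

**Conclusion.** Computability aside, BSCC detection followed by waiting is a complete method for reachability properties of finite chains with a known bound $p$. It is effective for deterministic context-free languages, at a doubly exponential cost that no test can avoid. Unambiguous languages already include properties that have no test. We leave open whether nondeterministic one-counter languages always have a horizon, and whether the probability can be approximated for unambiguous languages on a known chain.

## References

1. C. Agarwal, S. Guha, J. Křetínský, P. Muruganandham. PAC statistical model checking of mean payoff in discrete- and continuous-time MDP. CAV 2022.
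2. P. Ashok, J. Křetínský, M. Weininger. PAC statistical model checking for Markov decision processes and stochastic games. CAV 2019.
3. T. Brázdil, S. Kiefer, A. Kučera, I. Hutařová Vařeková. Runtime analysis of probabilistic programs with unbounded recursion. ICALP 2011; arXiv:1007.1710.
4. C. E. Budde, A. Hartmanns, T. Meggendorfer, M. Weininger, P. Wienhöft. Sound statistical model checking for probabilities and expected rewards. TACAS 2025.
5. P. Daca, T. A. Henzinger, J. Křetínský, T. Petrov. Linear distances between Markov chains. CONCUR 2016; arXiv:1605.00186.
6. P. Daca, T. A. Henzinger, J. Křetínský, T. Petrov. Faster statistical model checking for unbounded temporal properties. TACAS 2016; arXiv:1504.05739.
7. C. Dubslaff, C. Baier, M. Berg. Model checking probabilistic systems against pushdown specifications. Inf. Process. Lett. 112, 2012.
8. J. Esparza, S. Kiefer, M. Luttenberger. Computing the least fixed point of positive polynomial systems. SIAM J. Comput. 39, 2010.
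9. J. Esparza, A. Kučera, R. Mayr. Model checking probabilistic pushdown automata. Log. Methods Comput. Sci. 2, 2006.
10. K. Etessami, M. Yannakakis. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. J. ACM 56, 2009.
11. W. Hoeffding, J. Wolfowitz. Distinguishability of sets of distributions. Ann. Math. Statist. 29, 1958.
12. J. E. Hopcroft, J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation.* Addison-Wesley, 1979.
13. H. Robbins. Statistical methods related to the law of the iterated logarithm. Ann. Math. Statist. 41, 1970.
14. A. Stewart, K. Etessami, M. Yannakakis. Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata. J. ACM 62, 2015; arXiv:1302.3741.
15. A. Wald. Sequential tests of statistical hypotheses. Ann. Math. Statist. 16, 1945.
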